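\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\normalsize\bf THE COST OF SKETCHING DEPENDENT DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When regression errors are uncorrelated, keeping $m$ of $n$ rows multiplies the variance of an estimate by about $n/m$. This paper determines the cost when the errors are correlated over time, across space, or along a network, in a way that is unknown when the sketch is drawn. Three procedures turn out to have exactly the same worst-case cost: the best oblivious linear sketch, the best subset of rows chosen with full knowledge of the regressors and the covariance, and the best random weighting of rows that uses neither. On symmetric networks the cost has an exact formula in terms of a random walk. For networks of bounded degree there is a dichotomy. If the network is {\em hyperfinite}, meaning that deleting few links breaks it into small pieces, tapered cluster sampling attains the cost $n/m$ under any rate of mixing. If it is not, every sketch pays an extra cost of the same order as uniform sampling, even with homoskedastic errors. For a time series with $q$ lags of dependence, the extra cost vanishes exactly when $m$ is large relative to $q^{3/2}$.
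\end{abstract}

\section{Introduction}

Large economic datasets seldom consist of independent rows. Prices are recorded over time, households live near one another, and firms trade in networks. When such data are too large to analyze in full, one can work with a {\em sketch} $(\tilde y,\tilde X)=(\Pi y,\Pi X)$, where $\Pi$ is a random $m\times n$ matrix. For uncorrelated errors, Lee and Ng (2020) split the resulting increase in variance into a sample size effect, $n/m$, and a sketching error that is small by comparison. They leave dependent data as an open problem.

Dependence changes the problem. The precision of a full sample estimate often comes from comparing neighbors whose common shocks cancel, and a sketch that separates neighbors loses these comparisons. It does so even if it is a perfect subspace embedding for $X$. There is thus a third effect, which we call the {\em dependence effect}. We ask how small the best sketch can make it, when the researcher knows the network but not the covariance matrix.

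There are four main results. Theorem \ref{thm:minimax} reduces the search over all linear sketches to a search over random weights on the rows, with no loss in the constant. Theorem \ref{thm:walk} solves this problem exactly on symmetric networks, for every $n$ and $m$. Theorem \ref{thm:lags} gives the order of the dependence effect for time series with many lags. Theorem \ref{thm:network} treats all networks of bounded degree, and shows that the conclusion of Lee and Ng extends to a family of networks if and only if the family is hyperfinite. Lattices and planar maps have this property. Random networks of degree three or more do not.

Existing efficiency results for sketches do not address this question. Pilanci and Wainwright (2016) and Dobriban and Liu (2019) assume uncorrelated errors, and Lee and Ng (2022) allow for heteroskedasticity. Ahfock, Astle and Richardson (2021), Wang, Zhang and Dobriban (2024), and Epperly and Webber (2026) hold the data fixed and measure the distance from the full sample solution. Their results apply to dependent data, but do not compare that distance with the sampling variance under dependence. Eshragh et al.\ (2022) sample lagged rows to fit a given autoregression. The closest work in econometrics is Leung (2023), who shows that cluster-robust inference on a network requires clusters of low conductance. His subject is the validity of a particular kind of test. Ours is the information in an arbitrary sketch.

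Several of our tools are borrowed. Sacks and Ylvisaker (1966) and Bickel and Herzberg (1979) study designs for correlated errors with given regression functions, and Cheng and Li (1983) study minimax survey sampling. One step in Theorem \ref{thm:minimax} is the convex hull argument of Elfving (1952). The matrix in our criterion also governs the iterative solvers of Gower and Richt\'arik (2015), and Lemma \ref{lem:weights} is the stable splitting argument from domain decomposition (Toselli and Widlund, 2005). Tapered blocks come from the bootstrap literature (K\"unsch, 1989; Paparoditis and Politis, 2001). Hyperfinite graph sequences were introduced by Elek (2007). To our knowledge, Theorems \ref{thm:minimax} to \ref{thm:network} are new.

\subsection{Motivating Examples}

Arrange an even number $n$ of periods on a circle, and let a treatment be switched on and off:
\[
y_t=(-1)^t\beta+e_t,\qquad e_t=\nu_t+\eta_t+\eta_{t-1}.
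\]
The shocks are independent, with $\mathbb V(\nu_t)=\tau$ and $\mathbb V(\eta_t)=(1-\tau)/2$. In the full sample every $\eta_t$ cancels, and least squares has variance $\tau/n$. In a small uniform sample almost none cancel, and the variance is about $1/m$. With $\tau=0.1$, the loss is ten times the sample size effect. A block of $m=100$ consecutive periods reduces the factor from 10 to 1.09. Giving less weight to the ends of the block reduces it to 1.035, which we will show is the best possible guarantee.

One might expect blocks to work equally well on any sparse network. The table below, computed from the results that follow, shows that they do not.

\begin{center}
Smallest attainable dependence effect, $\tau=0.1$ and $m/n\to0$\\[1ex]
\begin{tabular}{l|l}\hline
Errors may be correlated between & Effect\\ \hline
no two rows & 1\\
consecutive periods, $m=100$ & 1.035\\
neighbors on a planar map of bounded degree, $m\to\infty$ & 1\\
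cells in the same row or column of a square array & at least 5.5\\
neighbors in a random network of degree 100 & at least 8.2\\
any two rows & 10\\ \hline
\end{tabular}
\end{center}

\section{Sketches and Weights}

We write $\one$ for a vector of ones, $\one_S$ for the indicator of a set $S$, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_\Omega^2=v^T\Omega v$. The diagonal part of $\Omega$ is $\diag(\Omega)$.

\subsection{The Dependence Effect}

The model is $y=X\beta+e$, where $X$ is a non-random $n\times K$ matrix of full rank, $\E[e]=0$, and $\E[ee^T]=\Omega$ is positive definite. The matrix $\Omega$ belongs to a known class $\cO$. A sketch is a random $m\times n$ matrix $\Pi$, independent of $e$. It is oblivious, so its distribution may depend on $\cO$ but not on $X$ or $\Omega$.

Consider first one regressor $x$. If $\Pi$ has row space $\cV$, generalized least squares (GLS) on the sketch has precision
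\begin{equation}\label{eq:info}
\cI(\cV;x,\Omega)=(\Pi x)^T(\Pi\Omega\Pi^T)^{+}\Pi x=\max_{v\in\cV}\big(2x^Tv-v^T\Omega v\big).
\end{equation}
When $\Pi$ selects the rows in $S$, this is $\cI(S;x,\Omega)=x_S^T(\Omega_{SS})^{-1}x_S$.

\begin{definition}\label{def:cost}
The cost of a sketch is the smallest $C$ such that
\[
\E\,\cI(\cV;x,\Omega)\ge C^{-1}x^T\Omega^{-1}x\quad\text{for all }x\in\R^n\text{ and }\Omega\in\cO.
\]
The infimum of the cost over all sketches with $m$ rows is
\[
C_m(\cO)=\underbrace{\frac nm}_{\text{sample size}}\times\underbrace{D_m(\cO)}_{\text{dependence}}.
\]
\end{definition}

Putting $x=Xc$ shows that the same inequality then holds for the $K\times K$ information matrices. By the Gauss--Markov theorem and Jensen's inequality, a linear estimator that is unbiased given $\Pi$ has variance at least $1/\E\,\cI$. Under normality, the Cram\'er--Rao bound extends this to nonlinear unbiased estimators. Lower bounds on $C_m$ therefore apply even to a researcher who learns $\Omega$ after the sketch is drawn. Note that $D_m\ge1$ if $I_n\in\cO$, because the projection on $\cV$ has trace at most $m$.

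Let $G$ be a network whose nodes are the $n$ rows. We measure the strength of dependence by a number $\tau\in(0,1)$ such that
\begin{equation}\label{eq:tau}
\Omega\succeq\tau\diag(\Omega),\qquad\text{and we put}\quad\kappa=\frac{1-\tau}{\tau}.
\end{equation}
Thus at least a share $\tau$ of each error variance can be treated as idiosyncratic. Three classes of matrices satisfying (\ref{eq:tau}) will be used.
\begin{itemize}
\item {\em Neighbor dependence}, $\cN(G,\tau)$: $\Omega_{ij}=0$ whenever $i\ne j$ are not linked.
\item {\em Homoskedastic neighbor dependence}, $\cN_0(G,\tau)$: in addition, $\Omega_{ii}=1$ for all $i$.
\item {\em Mixing}, $\cM(G,\tau,\rho)$: for $r=0,1,2,\ldots$, the correlation matrix $R$ satisfies $\|R_{AB}\|\le\rho(r)$ whenever the sets $A$ and $B$ are at distance at least $r$. Here $1\le\rho(0)<\infty$ and $\rho(r)\downarrow0$.
\end{itemize}
The last condition is a second moment form of $\rho^*$-mixing (Bradley, 2005). It covers stable autoregressions in time or space, and $\rho$ may decrease arbitrarily slowly.

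\paragraph{Assumption C:} The class $\cO$ is non-empty, is closed under addition, and contains $\Lambda\Omega\Lambda$ whenever $\Omega\in\cO$ and $\Lambda$ is an invertible diagonal matrix.
\medskip

Assumption C allows independent sources of error to be added, and leaves heteroskedasticity unrestricted. It clearly holds for $\cN$. It also holds for $\cM$, because the mixing condition is equivalent to the inequalities $2a^T\Omega b\le\rho(r)\{a^T\diag(\Omega)a+b^T\diag(\Omega)b\}$ for $a,b$ supported on $A,B$, and these are linear in $\Omega$.

\subsection{A Minimax Theorem}

GLS needs $\Omega$. A feasible alternative is to keep whatever estimator would have been used on the full sample, and to attach random weights to its terms.

\begin{definition}\label{def:weights}
A weighting of size $m$ is a random vector $\omega\in\R^n$ with at most $m$ non-zero entries and $\E[\omega]=\one$. It has factor $C$ if
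\begin{equation}\label{eq:factor}
\E\|\omega\circ u\|_\Omega^2\le C\|u\|_\Omega^2\quad\text{for all }u\in\R^n\text{ and }\Omega\in\cO.
\end{equation}
\end{definition}

Condition (\ref{eq:factor}) says that $\sum_i\omega_iu_ie_i$ has at most $C$ times the variance of $\sum_iu_ie_i$. An equivalent form is $\Omega\circ\E[\omega\omega^T]\preceq C\Omega$. Under Assumption C it is enough to check $u=\one$. Indeed, a vector $u$ without zeros can be absorbed into $\Omega$, and other vectors follow by continuity.

\begin{lemma}\label{lem:weights}
If $\omega$ has factor $C$, the sketch that keeps the rows with $\omega_i\neq0$ has cost at most $C$.
\end{lemma}
To see this, put $u=\Omega^{-1}x$ and use $v=C^{-1}\omega\circ u$ in (\ref{eq:info}). This gives
\[
\E\,\cI\ge2C^{-1}x^Tu-C^{-1}u^T\Omega u=C^{-1}x^T\Omega^{-1}x.
\]

For example, uniform sampling without replacement has $\omega=\frac nm\one_S$ and
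\[
\Omega\circ\E[\omega\omega^T]=\frac nm\Big(\frac{m-1}{n-1}\Omega+\frac{n-m}{n-1}\diag(\Omega)\Big).
\]
Hence every class that satisfies (\ref{eq:tau}) has
\begin{equation}\label{eq:uniform}
D_m\le1+\kappa\,\frac{n-m}{n-1}\le1+\kappa.
\end{equation}

A weighting uses no linear combinations of rows and no knowledge of $X$ or $\Omega$. Nonetheless, nothing does better in the worst case.

\begin{theorem}\label{thm:minimax}
Under Assumption C, the following three numbers are equal for every $1\le m\le n$:
\begin{itemize}
\item[(i)] $C_m(\cO)$, the cost of the best oblivious linear sketch;
\item[(ii)] the worst-case cost of the best $m$ rows, chosen with knowledge of $x$ and $\Omega$,
\[
\sup_{\Omega\in\cO,\;x\ne0}\;\min_{|S|=m}\;\frac{x^T\Omega^{-1}x}{x_S^T(\Omega_{SS})^{-1}x_S};
\]
\item[(iii)] the infimum of the factors of all weightings of size $m$.
\end{itemize}
If the common value is finite, some weighting attains it.
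\end{theorem}

The proof is in Appendix \ref{app:minimax}. The theorem gives a way to compute $C_m$. Any weighting is an upper bound, any pair $(x,\Omega)$ is a lower bound, and there is no gap between the best bounds of the two kinds. The step that rules out random projections uses very unequal variances. Proposition \ref{prop:gap} and Theorem \ref{thm:network} will give lower bounds that need no heteroskedasticity.

\section{Efficiency on Symmetric Networks}

\subsection{An Exact Formula}

Call $G$ {\em symmetric} if it has at least one link and its automorphisms act transitively on nodes and on links. Circles, square lattices with periodic boundaries, and complete networks are examples. Let $P$ be the transition matrix of the simple random walk, and let $L=I_n-P$. Suppose that before each step the walk is stopped with probability $\tau$. Let $\psi_S(i)$ be the probability that a walk started at $i$ visits only nodes in $S$. Then $\psi_S$ vanishes outside $S$, and on $S$,
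\begin{equation}\label{eq:psi}
\psi_S=\sum_{k\ge0}\tau(1-\tau)^k(P_{SS})^k\one=(I+\kappa L_{SS})^{-1}\one.
\end{equation}
Put $\cT(S)=\sum_i\psi_S(i)$. Thus $\cT(S)/n$ is the probability that a walk with a uniform starting point stays in $S$.

\begin{theorem}\label{thm:walk}
If $G$ is symmetric, then for every $m$ and $\tau$,
\[
C_m\big(\cN(G,\tau)\big)=\frac{n}{\max_{|S|=m}\cT(S)}.
\]
An optimal weighting takes a maximizing set $S$ and applies a uniformly random automorphism to the vector $n\psi_S/\cT(S)$.
\end{theorem}

For the lower bound, take $\Omega=I_n+\kappa L$ and $x=\one$. This matrix has diagonal entries $1/\tau$ and satisfies $\Omega\succeq I_n$, so it lies in $\cN$. Since $x^T\Omega^{-1}x=n$ and $\cI(S;x,\Omega)=\cT(S)$, the bound follows from Theorem \ref{thm:minimax}(ii).

For the upper bound, write $\psi=\psi_S$ and $\cT=\cT(S)$. By symmetry, $\E[\omega_i]=1$, and for every node $i$ and every link $ij$,
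\[
\E[\omega_i^2]=\alpha:=\frac{n\,\psi^T\psi}{\cT^2},\qquad\E[\omega_i\omega_j]=\gamma:=\frac{n\,\psi^TP\psi}{\cT^2}\le\alpha.
\]
For any $\Omega\in\cN$, it follows from (\ref{eq:tau}) and (\ref{eq:psi}) that
\[
\Omega\circ\E[\omega\omega^T]=\gamma\,\Omega+(\alpha-\gamma)\diag(\Omega)\preceq\{\alpha+\kappa(\alpha-\gamma)\}\Omega
=\frac{n\,\psi^T(I_n+\kappa L)\psi}{\cT^2}\,\Omega=\frac n{\cT}\,\Omega.
\]
This proves the theorem. The optimal weights are tapered, since a walk that starts near the boundary of $S$ is likely to leave.

\paragraph{Time series.} Let $G$ be a circle and $m<n$. The nodes visited by the walk form an arc. An arc of $k$ nodes has at most $(m-k+1)_+$ positions inside $S$, with equality when $S$ is itself an arc. A block of consecutive periods is therefore optimal. Define $\theta>0$ by $\cosh\theta=1/(1-\tau)$. Solving (\ref{eq:psi}) on $S=\{1,\ldots,m\}$ gives
\[
\psi_S(t)=1-\frac{\cosh\{\theta(t-\frac{m+1}2)\}}{\cosh\{\theta\frac{m+1}2\}},\qquad
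\frac1{D_m}=1-\frac{\sinh(m\theta/2)}{m\,\sinh(\theta/2)\cosh\{(m+1)\theta/2\}}.
\]

\paragraph{Lattices.} Let $\Phi_m=\min_{|S|=m}\one_S^TL\one_S/m$. Counting the walks that leave $S$ at the first step gives $\cT(S)\le m\{1-(1-\tau)\Phi_m\}$. The Cauchy--Schwarz inequality gives $\cT(S)\ge m^2/(m+\kappa\one_S^TL\one_S)$. Hence
\[
1+(1-\tau)\Phi_m\le D_m\le1+\kappa\Phi_m.
\]
On a periodic square lattice of dimension $d$, $\Phi_m$ is of order $m^{-1/d}$ for $m\le n/2$ (Bollob\'as and Leader, 1991). So is $D_m-1$.

\subsection{Networks with a Spectral Gap}

The situation is different if the walk leaves every small set quickly.

\begin{proposition}\label{prop:gap}
Suppose all nodes of $G$ have the same positive degree, and let $g$ be the second smallest eigenvalue of $L$. Then
\[
D_m(\cN)\ge1+\kappa g\Big(1-\frac mn\Big),\qquad\frac1{D_m(\cN_0)}\le\frac1{1+\kappa g}+\frac{m+2}n.
\]
\end{proposition}

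To prove this, let $x$ be a vector of independent random signs, and let $\Omega=\tau(I_n+\kappa L)\circ xx^T$. Then $\Omega\in\cN_0$ and $x^T\Omega^{-1}x=n/\tau$. Let $nz$ be the squared length of the projection of $x$ on $\cV$. For $v\in\cV$,
\[
v^T\Omega v\ge\tau\big\{\|v\|^2+\kappa g\big(\|v\|^2-(x^Tv)^2/n\big)\big\}\ge\tau\|v\|^2\{1+\kappa g(1-z)\}.
\]
Therefore
\[
\frac{\cI(\cV;x,\Omega)}{x^T\Omega^{-1}x}\le\frac z{1+\kappa g(1-z)}\le\frac z{1+\kappa g}+z^2,
\]
where the last step uses the convexity of $z\mapsto1/\{1+\kappa g(1-z)\}$ on $[0,1]$. A set of $m$ rows has $z=m/n$, so the first claim follows from Theorem \ref{thm:minimax}(ii). For any $\cV$, averaging over the signs gives $\E z\le m/n$ and $\E z^2\le(m^2+2m)/n^2$. This yields the second claim.

\paragraph{Two-way clustering.} Let the observations be the cells of an $N\times N$ array, linked if they share a row or a column, as in Cameron, Gelbach and Miller (2011). This network is symmetric, with $g=N/(2N-2)$. If $S$ consists of $k$ full rows of the array, then $L_{SS}\one=g(1-k/N)\one$, so the first bound is attained. For $m=kN$,
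\[
D_m(\cN)=1+\kappa\,\frac{N-k}{2(N-1)}.
\]
When $m/n\to0$, the best sketch removes only half of the excess cost of uniform sampling. By the second bound, this remains true under homoskedasticity.

\paragraph{Random and complete networks.} A random regular network of degree $\Delta\ge3$ has $g\ge1-2\sqrt{\Delta-1}/\Delta-o_p(1)$ (Friedman, 2008). When $\Delta$ is large, knowing the network is thus of almost no help. The complete network has $g=n/(n-1)$, so (\ref{eq:uniform}) is exact and uniform sampling is optimal.

\subsection{Time Series with Many Lags}

Now link two periods on the circle if they are at most $q$ apart. A natural guess is that blocks much longer than $q$ are enough. They are not, and neither is any other sketch of that size.

\begin{theorem}\label{thm:lags}
Let $n>2q$ and $m\le n/2$. There are constants $c_1,c_2>0$, depending only on $\tau$, such that
\[
c_1\min\Big(1,\frac{q^{3/2}}m\Big)\le D_m(\cN)-1\le c_2\min\Big(1,\frac{q^{3/2}}m\Big).
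\]
\end{theorem}

The proof is in Appendix \ref{app:lags}. The exponent arises because a moving average of order $q$ can have a spectral density that is small at frequency zero but of order $q$ at frequency $1/q$. A block whose weights rise over $a$ periods picks up variance of order $q^3/a$ from this peak, and wastes about $a$ rows. The two losses balance at $a=q^{3/2}$. The taper is essential here, since an equally weighted block needs $m$ to be large relative to $q^2$.

\section{Efficiency on General Networks}

Let $n\,h_b(G)$ be the smallest number of links whose deletion leaves connected components of at most $b$ nodes. A sequence of networks $G_n$ is {\em hyperfinite} if
\[
h_\infty:=\lim_{b\to\infty}\limsup_{n\to\infty}h_b(G_n)=0.
\]
With bounded degree, this holds for lattices and planar maps (Lipton and Tarjan, 1980), and for all networks that exclude a fixed minor (Alon, Seymour and Thomas, 1990). It fails for regular networks whose spectral gap stays away from zero.

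\begin{theorem}\label{thm:network}
Let every node of $G$ have degree at most $\Delta$, where $\Delta\ge2$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $\delta>0$, depending only on $(\varepsilon,\Delta,\tau,\rho)$, with the following property. If $h_b\le\delta$, $b\le\delta m$ and $m\le\delta n$, then
\[
D_m\big(\cM(G,\tau,\rho)\big)\le1+\varepsilon.
\]
The bound is achieved by a weighting with $0\le\omega_i\le2n/m$.
\item[(ii)] For every $m$, $\;D_m\big(\cN(G,\tau)\big)\ge1+\kappa h_m^3/(8\Delta^3)$.
\item[(iii)] If $M$ is an integer with $Mh_M^4\ge2^{13}\Delta^7m\log(48\Delta m/\tau^2)$, then
\[
D_m\big(\cN_0(G,\tau)\big)\ge1+\frac{\kappa h_M^3}{32\Delta^3}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Let $G_n$ have $n$ nodes and degrees at most $\Delta$.
\begin{itemize}
\item[(i)] If $G_n$ is hyperfinite, then $D_m(\cM(G_n,\tau,\rho))\to1$ for every $\tau$ and $\rho$, whenever $m\to\infty$ and $m/n\to0$.
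\item[(ii)] Otherwise, with $c=h_\infty^3/(32\Delta^3)>0$, it holds for every $m$ and every $\tau$ that
\[
1+c\kappa\le\limsup_{n\to\infty}D_m\big(\cN_0(G_n,\tau)\big)\le1+\kappa.
\]
\end{itemize}
\end{corollary}

For part (i) of the corollary, choose $b$ with $\limsup_nh_b(G_n)<\delta$. For part (ii), fix $0<h<h_\infty$. For every $M$, infinitely many $G_n$ have $h_M\ge h$. Take $M$ large enough for Theorem \ref{thm:network}(iii), and let $h\uparrow h_\infty$. The upper bound is (\ref{eq:uniform}).

The positive result holds for the broadest of our classes, and the negative result for the narrowest. There is also no intermediate case. As dependence becomes strong, its effect either stays at one or grows in proportion to $1/\tau$.

The sketch in Theorem \ref{thm:network}(i) has two parts. Most of the rows are spent on whole components, with weights that fall to zero near the deleted links. The remaining weight is carried by a second sample from the neighborhood of those links. That neighborhood is small, so it can be sampled at a much higher rate at little expense.

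For the lower bounds, a network with large $h_M$ contains a large subnetwork in which every small set has a large boundary. No sample of rows can capture the cancellations there. A general sketch is close to a sample on the few nodes where its row space has high leverage. On the other nodes, random signs in the correlations make it behave as if the errors were uncorrelated, so again nothing cancels. The regressors used in part (iii) have bounded entries and are eigenvectors of $\Omega$. The bound therefore holds whether the benchmark is full sample OLS or GLS. Details are in Appendix \ref{app:network}.

\section{Least Squares and the Choice of $m$}

We now show that ordinary least squares on the sketch delivers these guarantees, with no knowledge of $\Omega$. Take a weighting of size $b$ with factor $\frac nbD$ for $\cO$, such that $0\le\omega_i\le\bar w\,n/b$. The weights in Theorem \ref{thm:walk} have $\bar w=D_b\le1/\tau$, and those in Theorem \ref{thm:network} have $\bar w=2$.

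Draw $J$ independent copies, and let $W$ be the diagonal matrix formed from their average. Let $\Pi$ consist of the non-zero rows of $W^{1/2}$, of which there are at most $m=Jb$. The full sample and sketched estimators are
\[
\hat\beta=(X^TX)^{-1}X^Ty,\qquad\tilde\beta=(\tilde X^T\tilde X)^{-1}\tilde X^T\tilde y=(X^TWX)^{-1}X^TWy.
\]
Let $X=U\Sigma V^T$ be the singular value decomposition, let $\ell_{\max}$ be the largest leverage score, and put $\Gamma=U^T\Omega U$.

\begin{theorem}\label{thm:ols}
Let $\varepsilon,\delta\in(0,1)$ and $m\ge3\varepsilon^{-2}\,b\,\bar w\,n\ell_{\max}\log(2K/\delta)$. Then the event $\mathcal E=\{\|U^TWU-I_K\|\le\varepsilon\}$ has probability at least $1-\delta$, and for every $\Omega\in\cO$,
\[
\frac{\E\big[\|X(\tilde\beta-\beta)\|^2\,1_{\mathcal E}\big]}{\E\|X(\hat\beta-\beta)\|^2}
\le\underbrace{\frac nm}_{\text{sample size}}\;\underbrace{\Big(D+\frac mn\Big)}_{\text{dependence}}\;\underbrace{\frac1{(1-\varepsilon)^2}}_{\text{sketching error}}.
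\]
The same bound holds for the squared error of any $c^T\tilde\beta$ with $c\neq0$, with the last factor replaced by $\big(1+\frac\varepsilon{1-\varepsilon}\sqrt{\tr\Gamma/\lambda_{\min}(\Gamma)}\big)^2$.
\end{theorem}

The matrix $U^TWU$ has mean $I_K$. It is a sum of $J$ independent positive semidefinite matrices, each of norm at most $r_0=\bar w\,n\ell_{\max}/J$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\mathcal E^c)\le2K\exp\{-\varepsilon^2/(3r_0)\}\le\delta$. By independence of the copies,
\[
\E[W\Omega W]=\frac1J\,\Omega\circ\E[\omega\omega^T]+\Big(1-\frac1J\Big)\Omega\preceq F\,\Omega,\qquad F=\frac nmD+1.
\]
Hence $\xi=U^TWe$ satisfies $\E[\xi\xi^T]\preceq F\Gamma$. The first claim follows because $\|X(\tilde\beta-\beta)\|=\|(U^TWU)^{-1}\xi\|$ and $\E\|X(\hat\beta-\beta)\|^2=\tr\Gamma$. For the second, put $a=\Sigma^{-1}V^Tc$, so that $\mathbb V(c^T\hat\beta)=a^T\Gamma a$. On $\mathcal E$,
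\[
|c^T(\tilde\beta-\beta)|\le|a^T\xi|+\frac{\varepsilon}{1-\varepsilon}\|a\|\,\|\xi\|,
\]
and Minkowski's inequality completes the proof.

The condition on $m$ is the familiar one for uniform sampling, multiplied by $b\bar w$. Dependence also alters the inference conscious rule of Lee and Ng (2020). Suppose that $m_3$ rows give the desired non-centrality for a test when the errors are uncorrelated. Since non-centrality is proportional to $\cI$, guaranteeing the same fraction of the full sample value, on average over sketches, requires $m\ge m_3D_m$.

\section{Concluding Remarks}

This paper has determined what dependence adds to the cost of a sketch. The findings can be summarized as follows:
\begin{enumerate}
\item With unrestricted heteroskedasticity, weighted sampling of rows is exactly minimax among all linear sketches.
\item On symmetric networks, the optimal weights are survival probabilities of a random walk.
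\item Dependence on a hyperfinite network of bounded degree costs nothing asymptotically. On any other network of bounded degree, the excess cost has the same order as for uniform sampling.
\item A time series with $q$ lags needs a sketch that is large relative to $q^{3/2}$.
\end{enumerate}

These are worst-case statements. A researcher who knows that both the errors and the regressors are smooth can do better than $n/m$ by spreading the sample out. We have not studied the estimation of standard errors from the sketch, and the constants in Theorem \ref{thm:network} are not sharp. The exact value of $D_m$ under homoskedasticity remains open.

\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Lemma \ref{lem:weights} shows that (i) is at most (iii). We prove the other two inequalities.

\paragraph{Step 1: (ii) is at most (i).}
Take a sketch of finite cost $C$. Its row space $\cV$ has a reduced echelon basis $\{v^{(s)}:s\in S(\cV)\}$, where $|S(\cV)|\le m$ and the first non-zero entry of $v^{(s)}$ is a one in position $s$. Let $\Lambda_t=\diag(t,t^2,\ldots,t^n)$. As $t\downarrow0$, $t^{-s}\Lambda_tv^{(s)}$ converges to the $s$-th coordinate vector. The first expression in (\ref{eq:info}) is continuous at any $\Pi$ of full row rank, so
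\[
\cI(\cV;\Lambda_tx,\Lambda_t\Omega\Lambda_t)=\cI(\Lambda_t\cV;x,\Omega)\longrightarrow\cI(S(\cV);x,\Omega).
\]
The full sample information for $(\Lambda_tx,\Lambda_t\Omega\Lambda_t)$ equals $x^T\Omega^{-1}x$, and it bounds the left side. By Assumption C, the left side has expectation at least $C^{-1}x^T\Omega^{-1}x$. Dominated convergence gives
\[
\max_{|S|=m}\cI(S;x,\Omega)\ge\E\,\cI(S(\cV);x,\Omega)\ge C^{-1}x^T\Omega^{-1}x.
\]

\paragraph{Step 2: a weighting for one covariance matrix.}
Let $C$ now denote the number in (ii), and suppose it is finite. Let $\Theta$ be the set of families $\vartheta=(p_S,a_S)_{|S|=m}$ such that $p$ is a probability vector, $a_S\in\R^n$ is supported on $S$, $\sum_Sa_S=\one$, and $a_S=0$ whenever $p_S=0$. The set $\Theta$ is convex. Each $\vartheta$ defines the weighting that equals $a_S/p_S$ with probability $p_S$. Put
\[
f(\vartheta,\Omega)=\sum_{S:\,p_S>0}\frac{a_S^T\Omega a_S}{p_S}-C\,\one^T\Omega\one.
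\]
This function is linear in $\Omega$, and is convex and lower semicontinuous in $\vartheta$. By the remark after Definition \ref{def:weights}, it suffices to find one $\vartheta$ with $f(\vartheta,\Omega)\le0$ for all $\Omega\in\cO$.

First fix $\Omega$. Let $\mathcal A$ be the compact set of vectors $v$ with at most $m$ non-zero entries and $v^T\Omega v\le C\,\one^T\Omega\one$. For every $x$,
\[
\max_{v\in\mathcal A}x^Tv=\Big(C\,\one^T\Omega\one\cdot\max_{|S|=m}\cI(S;x,\Omega)\Big)^{1/2}\ge\big(\one^T\Omega\one\cdot x^T\Omega^{-1}x\big)^{1/2}\ge x^T\one.
\]
No hyperplane strictly separates $\one$ from $\mathcal A$, so $\one=\sum_k\pi_kv_k$ is a convex combination of points of $\mathcal A$. Assign each $v_k$ to one set $S$ of size $m$ that contains its support. Let $p_S$ and $a_S$ be the sums of $\pi_k$ and of $\pi_kv_k$ over the terms assigned to $S$. Jensen's inequality gives $f(\vartheta,\Omega)\le0$.

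\paragraph{Step 3: one weighting for all covariance matrices.}
The class $\cO$ is convex. It contains $I_n$, because the sum of $\Lambda\Omega\Lambda$ over all diagonal sign matrices $\Lambda$ is diagonal and can be rescaled. Take $\Omega_0=I_n$, any $\Omega_1,\ldots,\Omega_k\in\cO$, and $\varepsilon\in(0,1)$.

We use the theorem of Fan, Glicksberg and Hoffman (1957): finitely many convex functions on a convex set are either all negative at some point, or have a convex combination that is non-negative everywhere. Apply it to the functions $f(\cdot,\Omega_j)-\varepsilon$. The second alternative would give $\Omega\in\cO$ with $f(\cdot,\Omega)\ge\varepsilon$ on $\Theta$, contradicting Step 2. So some $\vartheta$ has $f(\vartheta,\Omega_j)<\varepsilon$ for all $j$.

It follows that the sets
\[
\{\vartheta\in\Theta:\ f(\vartheta,I_n)\le1,\ f(\vartheta,\Omega)\le\varepsilon\},\qquad\Omega\in\cO,\quad\varepsilon\in(0,1),
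\]
have the finite intersection property. They are compact, by lower semicontinuity and because the first constraint implies $\|a_S\|^2\le(Cn+1)p_S$. Any point in their intersection is a weighting with factor $C$. \emph{Q.E.D.}

\section{Proof of Theorem \ref{thm:lags}}\label{app:lags}

Indices are taken modulo $n$, and $\nabla$ denotes the first difference. For any vector $f$ and integer $t\ge0$, the triangle inequality gives $\|f-f(\cdot+t)\|\le t\|\nabla f\|$.

\paragraph{Upper bound.}
Put $a=\lceil q^{3/2}\rceil$. If $m<2a$, use (\ref{eq:uniform}). Otherwise let $\psi_t=\min\{1,t/a,(m+1-t)/a\}$ for $1\le t\le m$, and $\psi_t=0$ elsewhere. Then $\one^T\psi\ge m-a$, $\|\psi\|^2\le m$ and $\|\nabla\psi\|^2=2/a$.

Let $\omega$ be a uniformly random shift of $n\psi/\one^T\psi$. With $r_k=\sum_t\psi_t\psi_{t+k}$, we have $\E[\omega_i\omega_j]=n\,r_{i-j}/(\one^T\psi)^2$. For $|k|\le q$,
\[
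0\le r_0-r_k=\tfrac12\|\psi-\psi(\cdot+k)\|^2\le q^2/a.
\]
Every $\Omega\in\cN$ satisfies $\sum_{i\ne j}|\Omega_{ij}|\le2q\tr\Omega\le(2q/\tau)\one^T\Omega\one$. Since $q^3\le a^2$, we obtain $\sum_{i,j}\Omega_{ij}r_{i-j}\le(m+2a/\tau)\one^T\Omega\one$. Therefore
\[
D_m\le\frac{m(m+2a/\tau)}{(m-a)^2}=1+O\Big(\frac a{\tau m}\Big).
\]

\paragraph{Lower bound.}
Put $s=\lceil q/2\rceil$. Let $F$ be the circulant matrix of the moving average with weights $(s-|j|)_+/s^2$, which sum to one. Define
\[
\Omega=I_n+\frac\kappa2(I_n-F)^T(I_n-F)+\frac{\kappa s^3}4(\nabla F)^T(\nabla F).
\]
Each column of $I_n-F$ has squared norm at most one. Each column of $\nabla F$ has $2s$ consecutive non-zero entries, equal to $\pm s^{-2}$. Hence $\Omega_{ii}\le1+\kappa$, and $\Omega_{ij}=0$ beyond lag $2s-1\le q$. As $\Omega\succeq I_n$, we have $\Omega\in\cN$. Also $\Omega\one=\one$, so $x=\one$ has full sample information $n$.

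Fix $S$ with $|S|=m$. Let $v$ attain the maximum in (\ref{eq:info}), and put $f=Fv$ and $c=\min(1/2,\kappa/4)$. Then
\[
m-\cI(S;\one,\Omega)=\|\one_S-v\|^2+\frac\kappa2\|v-f\|^2+\frac{\kappa s^3}4\|\nabla f\|^2\ge c\big(\|\one_S-f\|^2+s^3\|\nabla f\|^2\big).
\]
Let $t_0=\min(m,\lfloor s^{3/2}\rfloor)$. For $1\le t\le t_0$,
\begin{equation}\label{eq:shift}
\|\one_S-\one_S(\cdot+t)\|^2\le\big(2\|\one_S-f\|+t\|\nabla f\|\big)^2\le\frac5c\{m-\cI(S;\one,\Omega)\}.
\end{equation}

Summed over $t\le t_0$, the left side counts the pairs $(i,i+t)$ with exactly one member in $S$. We claim there are at least $t_0^2/4$ of them. Consider the arcs of $t_0+1$ consecutive periods. If $S$ fills less than half of every arc, each $i\in S$ starts at least $t_0/2$ such pairs, and the claim follows from $m\ge t_0$. Otherwise $S$ fills at least half of some arc. Since $m\le n/2$, it also fills at most half of some arc. Shifting an arc by one period changes the count by at most one, so some arc has exactly $\lfloor(t_0+1)/2\rfloor$ members of $S$. That arc alone contains at least $t_0^2/4$ such pairs.

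The left side of (\ref{eq:shift}) is thus at least $t_0/4$ for some $t$. Hence $\cI(S;\one,\Omega)\le m-ct_0/20$ for every $S$, and Theorem \ref{thm:minimax} gives $D_m\ge1+ct_0/(20m)$. \emph{Q.E.D.}

\medskip
If $S$ is a block with $2s\le m\le n/2$, then $\nabla F\one_S$ consists of two disjoint copies of the moving average weights, so $\|\nabla F\one_S\|^2\ge1/s$. An equally weighted block therefore has factor at least $\frac nm\{1+\kappa s^2/(4m)\}$, as claimed in the text.

\section{Proof of Theorem \ref{thm:network}}\label{app:network}

\subsection{Part (i)}

Fix $\varepsilon_0\in(0,1/4)$. Choose positive integers $r$ and $N$ such that
\begin{equation}\label{eq:rN}
3\rho(r)+2\rho(0)N^{-1/2}\le\varepsilon_0\tau.
\end{equation}
Delete at most $\delta n$ links so that all components have at most $b$ nodes. Let $\partial$ be the set of endpoints of the deleted links. Let $A_l$ be the set of nodes at distance at least $lr$ from $\partial$ in $G$, and define the taper
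\[
\phi=\frac1N\sum_{l=1}^N\one_{A_l}.
\]
The vector $\one-\phi$ is supported on the complement $B$ of $A_N$, and $|B|\le2\delta n\Delta^{Nr}$.

Put $m_2=\lceil\varepsilon_0m\rceil$ and $m_1=m-m_2$. Pack the components, one after another, into groups $S_1,\ldots,S_{J_1}$ of at most $m_1$ nodes. All groups except the last have more than $m_1-b$ nodes. Split $B$ into groups $B_1,\ldots,B_{J_2}$ of at most $m_2$ nodes, with $1\le J_2\le|B|/m_2+1$. Since $1\le b\le\delta m$ and $m\le\delta n$, for small $\delta$ we have
\begin{equation}\label{eq:J}
\frac mnJ_1\le\frac1{1-\varepsilon_0-2\delta}+\delta,\qquad\frac mnJ_2\le\frac{2\delta\Delta^{Nr}}{\varepsilon_0}+\delta.
\end{equation}
Draw $j$ and $k$ uniformly, and set
\[
\omega=J_1\,\phi\circ\one_{S_j}+J_2\,(\one-\phi)\circ\one_{B_k}.
\]
This is a weighting of size $m$, with $0\le\omega_i\le\max(J_1,J_2)$.

By rescaling $u$, it suffices to check (\ref{eq:factor}) for a correlation matrix $R\in\cM$. Fix $l\le N$, and put $z=u\circ\one_{A_l}$ and $z_j=z\circ\one_{S_j}$. Any path between two different groups meets $\partial$, so the supports of the $z_j$ are at distance at least $r$ from each other. Assign each $z_j$ independently and with equal probability to one of two sums, $z_+$ and $z_-$. Then
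\[
\sum_j\|z_j\|_R^2=\E\|z_+-z_-\|_R^2=\|z\|_R^2-4\,\E[z_+^TRz_-]\le\|z\|_R^2+2\rho(r)\|u\|^2.
\]
Let $u^{(l)}$ be the restriction of $u$ to $A_l\setminus A_{l+1}$. The supports of $z-u^{(l)}$ and $u-z$ are at distance at least $r$. Thus
\[
\|z\|_R^2\le\|u\|_R^2+2|z^TR(u-z)|\le\|u\|_R^2+2\rho(0)\|u^{(l)}\|\,\|u\|+\rho(r)\|u\|^2.
\]
The $u^{(l)}$ have disjoint supports, so $N^{-1}\sum_l\|u^{(l)}\|\le N^{-1/2}\|u\|$. Average the last two displays over $l$. Convexity of $\|\cdot\|_R^2$, (\ref{eq:rN}), and $\tau\|u\|^2\le\|u\|_R^2$ give
\[
\sum_j\|\phi\circ\one_{S_j}\circ u\|_R^2\le(1+\varepsilon_0)\|u\|_R^2.
\]
For the second part of $\omega$, we have $\sum_k\|(\one-\phi)\circ\one_{B_k}\circ u\|_R^2\le\rho(0)\|u\|^2\le\rho(0)\tau^{-1}\|u\|_R^2$. By Minkowski's inequality, $\omega$ has factor
\[
\Big(\sqrt{J_1(1+\varepsilon_0)}+\sqrt{J_2\,\rho(0)/\tau}\Big)^2.
\]
By (\ref{eq:J}), $m/n$ times this factor has an upper bound that tends to $(1+\varepsilon_0)/(1-\varepsilon_0)$ as $\delta\to0$. Choose $\varepsilon_0$ and then $\delta$ small, and apply Lemma \ref{lem:weights}. The same choice gives $\max(J_1,J_2)\le2n/m$. \emph{Q.E.D.}

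\subsection{Parts (ii) and (iii)}

Write $h=h_M$, with $M=m$ in part (ii). We may assume $h>0$. Note that $h\le\Delta/2$.

\paragraph{Step 1: an expanding subnetwork.}
This step combines a standard pruning argument with Cheeger's inequality. Start with $H$ equal to the set of all nodes. While there is a non-empty $S\subseteq H$ with $|S|\le M$ and fewer than $h|S|/2$ links to $H\setminus S$, delete those links and remove $S$ from $H$. At most $hn/2$ links are deleted. Deleting also the links inside the final $H$ would leave components of at most $M$ nodes, so $H$ contains at least $hn/2$ links.

Let $d_i$ be the degree of $i$ within $H$, with $d_i=0$ outside $H$. Then
\[
\mu:=\sum_id_i\ge hn,
\]
and every $S\subseteq H$ with $|S|\le M$ has at least $\frac h2|S|\ge\frac h{2\Delta}\sum_{i\in S}d_i$ links to $H\setminus S$. In particular, $d_i\ge1$ on $H$.

Let $f$ be supported on at most $M$ nodes of $H$. Applying the last bound to the level sets of $f^2$, and then the Cauchy--Schwarz inequality, gives
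\[
\frac h{2\Delta}\sum_id_if_i^2\le\sum_{ij}|f_i^2-f_j^2|\le\Big(\sum_{ij}(f_i-f_j)^2\Big)^{1/2}\Big(2\sum_id_if_i^2\Big)^{1/2},
\]
where $ij$ runs over the links in $H$. Define the symmetric matrix $A$ by $A_{ij}=(d_id_j)^{-1/2}$ on these links and zero elsewhere. Then $\|A\|\le1$. With $v_i=\sqrt{d_i}f_i$, the display says that $v^TAv\le(1-\lambda)\|v\|^2$, where $\lambda=h^2/(8\Delta^2)<1$. Since $A$ has non-negative entries,
\begin{equation}\label{eq:cheeger}
\|A_{SS}\|\le1-\lambda\quad\text{whenever }|S|\le M.
\end{equation}

\paragraph{Step 2: two families of regressions.}
Let $\sigma$ be a vector of independent random signs. Define
\[
\Omega=I_n-(1-\tau)A\circ\sigma\sigma^T,\qquad x_i=\sigma_i\sqrt{d_i}.
\]
Then $\Omega\in\cN_0$ and $\Omega x=\tau x$, so $x^T\Omega^{-1}x=\mu/\tau$.

Take a sketch with cost at most $C$ on $\cN_0$. Let the columns of $Q$ be an orthonormal basis of its row space. Let $z_i^T$ be the $i$-th row of $Q$, and put $p_i=\|z_i\|^2$, so that $\sum_ip_i\le m$. Suppose that, for some $\zeta>0$ and every realization of $Q$,
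\begin{equation}\label{eq:key}
\E_\sigma\,\cI(\cV;x,\Omega)\le\frac{\sum_id_ip_i}{\tau(1+\zeta)}.
\end{equation}
Definition \ref{def:cost} then gives $(1+\zeta)\mu/C\le\sum_id_i\,\E p_i$. Applying the same definition to the covariance $I_n$ and the regressor with entries $\sigma_i\sqrt{\Delta-d_i}$ gives $(\Delta n-\mu)/C\le\sum_i(\Delta-d_i)\,\E p_i$. Adding the two inequalities yields $(\Delta n+\zeta\mu)/C\le\Delta m$, so
\begin{equation}\label{eq:conclude}
\frac mnC\ge1+\frac{\zeta h}\Delta.
\end{equation}

If the sketch selects a set $S$ of at most $M$ rows, (\ref{eq:cheeger}) gives $\Omega_{SS}\succeq\tau(1+\kappa\lambda)I$. Thus (\ref{eq:key}) holds with $\zeta=\kappa\lambda$. By Theorem \ref{thm:minimax} and Lemma \ref{lem:weights}, a sketch of this kind attains $C_m(\cN)$. This proves part (ii).

\paragraph{Step 3: general sketches.}
It remains to prove (\ref{eq:key}) with $\zeta=\kappa\lambda/4$ under the condition of part (iii). Fix $Q$. Put $p^*=2\Delta m/M$, and call node $i$ heavy if $p_i>p^*$. The heavy nodes and their neighbors form a set $S$ of at most $(\Delta+1)m/p^*\le M$ nodes.

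Write $A=A'+A''$, where $A'$ contains the links with a heavy endpoint. The matrix $A'$ is supported on $S\times S$, where its entries lie between zero and those of $A_{SS}$. By (\ref{eq:cheeger}), $\|A'\circ\sigma\sigma^T\|=\|A'\|\le1-\lambda$. The other links contribute
\[
Z=Q^T(A''\circ\sigma\sigma^T)Q=\sum_{ij}\sigma_i\sigma_jB_{ij},\qquad B_{ij}=A_{ij}(z_iz_j^T+z_jz_i^T).
\]
For these links $A_{ij}\le1$ and $p_i,p_j\le p^*$. The inequality $(Y+Y^T)^2\preceq2(YY^T+Y^TY)$ then gives $B_{ij}^2\preceq2p^*(z_iz_i^T+z_jz_j^T)$.

Split these links greedily into at most $2\Delta$ matchings. Within a matching, the products $\sigma_i\sigma_j$ are independent signs, and $\|\sum B_{ij}^2\|\le2p^*$ because $\sum_iz_iz_i^T=I$. By Tropp (2012, Theorem 4.1), a sum of fixed symmetric matrices $B$ of dimension at most $m$, with independent random signs, has norm above $s$ with probability at most $2m\exp\{-s^2/(2\|\sum B^2\|)\}$. Apply this to each matching with $s=\lambda/(4\Delta)$. The event $\mathcal B=\{\|Z\|>\lambda/2\}$ then satisfies
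\[
\mathbb P_\sigma(\mathcal B)\le4\Delta m\exp\Big(-\frac{\lambda^2}{64\Delta^2p^*}\Big)=4\Delta m\exp\Big(-\frac{Mh^4}{2^{13}\Delta^7m}\Big)\le\frac{\tau^2}{12}.
\]

Put $t=\kappa\lambda/2$. Outside $\mathcal B$ we have $Q^T\Omega Q\succeq\tau(1+t)I$, and always $Q^T\Omega Q\succeq\tau I$. Hence
\[
\cI(\cV;x,\Omega)=x^TQ(Q^T\Omega Q)^{-1}Q^Tx\le\frac{\|Q^Tx\|^2}\tau\cdot\frac{1+t\,1_{\mathcal B}}{1+t}.
\]
Since $Q^Tx=\sum_i\sigma_i\sqrt{d_i}\,z_i$, expanding the powers gives $\E_\sigma\|Q^Tx\|^2=\sum_id_ip_i$ and $\E_\sigma\|Q^Tx\|^4\le3(\sum_id_ip_i)^2$. By the Cauchy--Schwarz inequality,
\[
\E_\sigma\big[\|Q^Tx\|^21_{\mathcal B}\big]\le\frac\tau2\sum_id_ip_i\le\frac{\sum_id_ip_i}{2+t},
\]
where we used $2+t\le2(1+\kappa)=2/\tau$. Finally,
\[
\frac{1+t/(2+t)}{1+t}=\frac1{1+t/2}.
\]
So (\ref{eq:key}) holds with $\zeta=t/2=\kappa\lambda/4$, and (\ref{eq:conclude}) gives part (iii). \emph{Q.E.D.}

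\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahfock, D., Astle, W. and Richardson, S. (2021). Statistical properties of sketching algorithms. {\em Biometrika} 108.
\item Alon, N., Seymour, P. and Thomas, R. (1990). A separator theorem for nonplanar graphs. {\em Journal of the American Mathematical Society} 3.
\item Bickel, P. and Herzberg, A. (1979). Robustness of design against autocorrelation in time I. {\em Annals of Statistics} 7.
\item Bollob\'as, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. {\em Combinatorica} 11.
\item Bradley, R. (2005). Basic properties of strong mixing conditions: a survey and some open questions. {\em Probability Surveys} 2.
\item Cameron, A. C., Gelbach, J. and Miller, D. (2011). Robust inference with multiway clustering. {\em Journal of Business and Economic Statistics} 29.
\item Cheng, C.-S. and Li, K.-C. (1983). A minimax approach to sample surveys. {\em Annals of Statistics} 11.
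\item Dobriban, E. and Liu, S. (2019). Asymptotics for sketching in least squares regression. {\em NeurIPS}. arXiv:1810.06089.
\item Elek, G. (2007). The combinatorial cost. {\em L'Enseignement Math\'ematique} 53.
\item Elfving, G. (1952). Optimum allocation in linear regression theory. {\em Annals of Mathematical Statistics} 23.
\item Epperly, E. and Webber, R. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
\item Eshragh, A., Roosta, F., Nazari, A. and Mahoney, M. (2022). LSAR: efficient leverage score sampling algorithm for the analysis of big time series data. {\em Journal of Machine Learning Research} 23.
\item Fan, K., Glicksberg, I. and Hoffman, A. (1957). Systems of inequalities involving convex functions. {\em Proceedings of the American Mathematical Society} 8.
\item Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. {\em Memoirs of the American Mathematical Society} 195.
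\item Gower, R. and Richt\'arik, P. (2015). Randomized iterative methods for linear systems. {\em SIAM Journal on Matrix Analysis and Applications} 36.
\item K\"unsch, H. (1989). The jackknife and the bootstrap for general stationary observations. {\em Annals of Statistics} 17.
\item Lee, S. and Ng, S. (2020). An econometric perspective on algorithmic subsampling. {\em Annual Review of Economics} 12. arXiv:1907.01954.
\item Lee, S. and Ng, S. (2022). Least squares estimation using sketched data with heteroskedastic errors. {\em ICML}. arXiv:2007.07781.
\item Leung, M. (2023). Network cluster-robust inference. {\em Econometrica} 91.
\item Lipton, R. and Tarjan, R. (1980). Applications of a planar separator theorem. {\em SIAM Journal on Computing} 9.
\item Paparoditis, E. and Politis, D. (2001). Tapered block bootstrap. {\em Biometrika} 88.
\item Pilanci, M. and Wainwright, M. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. {\em Journal of Machine Learning Research} 17.
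\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. {\em Annals of Mathematical Statistics} 37.
\item Toselli, A. and Widlund, O. (2005). {\em Domain Decomposition Methods: Algorithms and Theory}. Springer.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics} 12.
\item Wang, L., Zhang, Z. and Dobriban, E. (2024). Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912.
\end{list}}

\end{document}
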